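# Adversarial Inference Is Efficient with Wide Networks, but Not with Narrow Ones

Claude

*Autonomous unpublished manuscript*

Adversarial estimation fits a structural model by choosing the parameter at which a classifier is least able to separate simulated from observed data. Kaji, Manresa, and Pouliot (2021, Proposition 1) prove that this estimator is efficient when the classifier is the oracle, which depends on the unknown density. They assume consistency, twice differentiable densities and generators, and a simulated sample much larger than the observed one.

In practice the classifier is a neural network. The closest result for that case is in Kaji, Manresa, and Pouliot (2023). It obtains efficiency from high-level conditions, among them an orthogonality condition under which the fitted loss has the same local shape as the oracle loss. They give low-level conditions for orthogonality in the logistic case and examine it numerically for networks.

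This paper proves efficiency for network discriminators from primitive conditions, and shows that width is what decides it.

First, a wide tanh network with bounded weights is efficient. The class of networks can be fixed once, with no penalty or sieve to tune, and it can stay at a positive distance from the oracle. Neither the density nor the score needs any smoothness in the data. Consistency is proved, and the generator may be discontinuous. Polylogarithmic width suffices, and any diverging width suffices if the output is rescaled.

Second, a one-hidden-layer network whose width is fixed and exceeds the number of parameters is inefficient in every continuous model covered here. This holds even if the network represents the oracle exactly.

Other limit theorems use identified finite-dimensional discriminators (Biau et al. 2020; Shen, Chen, and Zhang 2022), sieves with approximation rates (Metzger 2022), or smooth density estimates (Nickl and Pötscher 2010). Efficient estimators based on infinitely many moments use vanishing regularization (Carrasco and Florens 2000; Kremer et al. 2022; Bennett and Kallus 2023). Liu, Bousquet, and Chaudhuri (2017) and Zhang et al. (2018) observe that identification depends on the linear span of the discriminators. For the convex classes studied here, the span also determines the asymptotic variance.

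## I. Methodology

Let $\Theta\subset\mathbb R^p$ be compact, with $\theta_0$ in its interior. The observations $X_1,\dots,X_n$ are i.i.d. with law $P_0=P_{\theta_0}$. The simulations $X_j^\theta=G(\theta,Z_j)$, $j\le m$, have law $P_\theta$, where the $Z_j$ are i.i.d. and independent of the data. Write $\mathbb P_n$ and $\mathbb P_m^\theta$ for the two empirical measures. Throughout, $n/m\to\tau\in[0,\infty)$.

All observations lie in a subset $\mathcal X$ of the open unit ball of $\mathbb R^d$. Unbounded data $Y$ can be entered as $X=Y/(1+|Y|)$, which loses no information.

### A. General Case

Let $\Lambda(t)=1/(1+e^{-t})$. The discriminator $\Lambda(f)$ has normalized accuracy

$$M_n(\theta,f)=\mathbb P_n\log\Lambda(f)+\mathbb P_m^\theta\log\big(1-\Lambda(f)\big)+\log4 .$$

Given a class $\mathcal F_n$ and a scale $R_n$, an *adversarial estimator* is any $\hat\theta$ such that

$$M_n(\hat\theta)\le\inf_{\theta\in\Theta}M_n(\theta)+o_p(1/n),\qquad M_n(\theta)=\sup_{f\in\mathcal F_n}M_n(\theta,R_nf).\tag{1}$$

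The leading case is $R_n=1$, the estimator of Kaji, Manresa, and Pouliot (2021). More generally, the scale is *admissible* if $R_n\le1$ and $a_n=\sqrt nR_n\to\infty$. Only admissible scales are considered.

Call a class of real functions *uniformly analytic* if, for some $\rho>0$, its members extend to uniformly bounded holomorphic functions on

$$\{z\in\mathbb C^d:\ |\mathrm{Re}\,z_j|<4,\ |\mathrm{Im}\,z_j|<\rho\text{ for all }j\}.$$

### B. Neural Network Discriminator Case

Fix any depth $L\ge1$ and any $B>0$. Consider networks with $L$ hidden layers of tanh units and one linear output unit. The incoming weights of every unit, bias included, have $\ell_1$ norm at most $B$. Let $\mathcal N_k$ be the functions computed with at most $k$ units per layer, and let $\mathcal N_\infty=\bigcup_k\mathcal N_k$.

## II. Theory

ASSUMPTION 1: *The laws $P_\theta$ have densities $p_\theta$ with respect to a measure $\mu$, and $P_\theta\ne P_0$ for $\theta\ne\theta_0$. The map $\theta\mapsto\sqrt{p_\theta}\in L^2(\mu)$ is Lipschitz near $\theta_0$. The model is differentiable in quadratic mean at $\theta_0$, with score $s$ and nonsingular information $I=P_0ss^T$.*

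This holds in every identified regular parametric model.

ASSUMPTION 2: *The set $\mathcal X$ is covered by finitely many affine subspaces $A_j$, on each of which $P_0$ has a nonzero absolutely continuous part. If $A_j$ is a point, this means positive mass.*

Continuous, censored, finitely supported, and mixed data all qualify. No upper or lower bound on the density is required.

ASSUMPTION 3: *For some $C,\kappa>0$ and all $\theta\in\Theta$ and $\delta>0$,*

$$E\sup_{\theta'\in\Theta:\,|\theta'-\theta|\le\delta}|G(\theta',Z)-G(\theta,Z)|\le C\delta^\kappa .$$

*In addition, either (a) $G(\cdot,Z)$ is Lipschitz on a fixed ball around $\theta_0$ with a square-integrable constant, or (b) $n(\log n)^{8(d+1)}/m\to0$.*

Case (b) admits generators with jumps, as in discrete choice, for a polylogarithmic factor in the number of simulations.

Say that $\hat\theta$ has the *oracle expansion* if

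$$\sqrt n(\hat\theta-\theta_0)=\Delta_n+o_p(1),\qquad\Delta_n=I^{-1}\sqrt n\,(\mathbb P_n-\mathbb P_m^{\theta_0})s.\tag{2}$$

When $\tau=0$, (2) is equivalent to efficiency, that is, to regularity with limit $N(0,I^{-1})$ (van der Vaart 1998, Lemma 8.14).

PROPOSITION 1: *Let Assumptions 1–3 hold. Let $\mathcal F$ be a uniformly analytic, convex, symmetric class containing a nonzero constant. Suppose that $0\in\mathcal F_n\subset\mathcal F$ and*

$$\eta_n=\sup_{f\in\mathcal F}\inf_{f'\in\mathcal F_n}\sup_{\mathcal X}|f-f'|=o(a_n^{-2}).$$

*Let $\tilde s$ be the projection of $s$ on the closed linear span of $\mathcal F$ in $L^2(P_0)$. Suppose that $J=P_0\tilde s\tilde s^T$ is nonsingular and that $\sup_{f\in\mathcal F}(P_0-P_\theta)f>0$ for $\theta\ne\theta_0$. Then*

$$\sqrt n(\hat\theta-\theta_0)=J^{-1}\sqrt n\,(\mathbb P_n-\mathbb P_m^{\theta_0})\tilde s+o_p(1)\xrightarrow{d}N\big(0,(1+\tau)J^{-1}\big),$$

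*and*

$$4n\{M_n(\theta_0)-M_n(\hat\theta)\}\xrightarrow{d}(1+\tau)\chi^2_p.\tag{3}$$

Equation (3) yields confidence sets from the classification loss alone. For networks, every condition on $\mathcal F$ can be verified.

PROPOSITION 2: *Let Assumptions 1–3 hold. There is a constant $C_0=C_0(d,L,B)$ such that, if $\mathcal F_n=\mathcal N_{k_n}$ and*

$$C_0\{\log(nR_n^2)\}^{dL}\le k_n\le\infty$$

*for all large $n$, then (2) and (3) hold. In particular, they hold in each of these cases:*

1. *$R_n=1$ and $\mathcal F_n=\mathcal N_\infty$ for all $n$;*
2. *$R_n=1$ and $k_n\ge C_0(\log n)^{dL}$;*
3. *$k_n\to\infty$ at any rate and $R_n=\min(1,\sqrt{k_n/n})$.*

There is no upper limit on the width. The width cannot, however, be held fixed.

PROPOSITION 3: *Let Assumptions 1–3 hold, and let $P_0$ have a nonzero absolutely continuous part on $\mathbb R^d$. Take $L=1$ and $\mathcal F_n=\mathcal N_k$ with fixed $k>p$. There is $\epsilon>0$ such that, for every admissible scale and every $\hat\theta$ satisfying (1),*

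$$\liminf_{n\to\infty}\Pr\big(|\sqrt n(\hat\theta-\theta_0)-\Delta_n|>\epsilon\big)>0.$$

Thus, for one hidden layer with $k_n>p$ units and $\tau=0$, some admissible scale gives efficiency if and only if $k_n\to\infty$.

All proofs are in the Appendix. The idea is as follows. At $\theta=\theta_0+h/\sqrt n$, the criterion $4nM_n(\theta)$ behaves like

$$\sup_{g\in a_n\mathcal F_n}\big\{2w(g)-2P_0(g\,h^Ts)-P_0g^2\big\},$$

where $w$ is Gaussian noise. If the class were unchanged by adding $h^Ts$, a change of variable would turn this into $h^TIh-2h^Tw(s)$ plus a term free of $h$. A greatly enlarged convex symmetric set is nearly unchanged by a shift within its span.

The score usually lies only in the closure of that span, and the norm of the fitted $g$ can diverge. A Cauchy–Schwarz bound would therefore need a rate of approximation for the score. Gaussian concentration removes this need.

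With fixed width the shift is unavailable, because adding a function to a network takes extra units.

## III. Examples

*Accuracy is not sufficient.* Let $p_\theta(x)\propto\exp(\theta\tanh x)$ on $(-1,1)$, simulated by inverting the distribution function. Take $\Theta=[-1,1]$, $\theta_0=0$, $\tau=0$, $R_n=1$, $L=1$, and $B=2$. The three nested classes

$$\{c_0+c_1\tanh x:|c_0|+|c_1|\le2\}\subset\mathcal N_5\subset\mathcal N_\infty$$

all contain the oracle logit $\log(p_0/p_\theta)$ for every $\theta$. The first gives an efficient estimator, the second does not, and the third does. Kaji, Manresa, and Pouliot (2021) ask whether better classification brings better estimation. Here the three classes have identical population accuracy but differ in efficiency.

*Accuracy is not necessary.* In the Laplace location model, the oracle logit $|y-\theta|-|y-\theta_0|$ is not analytic for $\theta\ne\theta_0$. It is therefore at positive $L^2(P_0)$ distance from $\mathcal N_\infty$. Nevertheless, when $\tau=0$, the estimator based on $\mathcal N_\infty$ is asymptotically equivalent to the sample median.

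*Dynamic panels.* In the stationary Gaussian autoregressive panel with fixed effects, first differences are free of the fixed effects. After the transformation in Section I, they satisfy Assumptions 1, 2, and 3(a) on compact subintervals of $(-1,1)$. With $\tau=0$, a wide network attains the information bound of the differenced data, while a five-unit network does not.

## IV. Conclusion

A feasible network discriminator attains the oracle's efficiency without approximating the oracle, provided that it is wide. These results concern correctly specified models, fixed dimensions, bounded weights, and global solutions of (1). They leave open ReLU activations, widths $k\le p$, and widths that diverge more slowly than Proposition 2 requires when $R_n=1$.

## REFERENCES

Apraiz, J., L. Escauriaza, G. Wang, and C. Zhang. 2014. "Observability Inequalities and Measurable Sets." *Journal of the European Mathematical Society* 16 (11): 2433–75.

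Bennett, A., and N. Kallus. 2023. "The Variational Method of Moments." *Journal of the Royal Statistical Society B* 85 (3): 810–41.

Biau, G., B. Cadre, M. Sangnier, and U. Tanielian. 2020. "Some Theoretical Properties of GANs." *Annals of Statistics* 48 (3): 1539–66.

Carrasco, M., and J.-P. Florens. 2000. "Generalization of GMM to a Continuum of Moment Conditions." *Econometric Theory* 16 (6): 797–834.

Françoise, J.-P., and Y. Yomdin. 1997. "Bernstein Inequalities and Applications to Analytic Geometry and Differential Equations." *Journal of Functional Analysis* 146 (1): 185–205.

Fukumizu, K. 1996. "A Regularity Condition of the Information Matrix of a Multilayer Perceptron Network." *Neural Networks* 9 (5): 871–79.

Fukumizu, K. 2003. "Likelihood Ratio of Unidentifiable Models and Multilayer Neural Networks." *Annals of Statistics* 31 (3): 833–51.

Kaji, T., E. Manresa, and G. Pouliot. 2021. "Adversarial Inference Is Efficient." *AEA Papers and Proceedings* 111: 621–25.

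Kaji, T., E. Manresa, and G. Pouliot. 2023. "An Adversarial Approach to Structural Estimation." *Econometrica* 91 (6): 2041–63.

Kremer, H., J.-J. Zhu, K. Muandet, and B. Schölkopf. 2022. "Functional Generalized Empirical Likelihood Estimation for Conditional Moment Restrictions." arXiv:2207.04771.

Liu, S., O. Bousquet, and K. Chaudhuri. 2017. "Approximation and Convergence Properties of Generative Adversarial Learning." arXiv:1705.08991.

Metzger, J. 2022. "Adversarial Estimators." arXiv:2204.10495.

Nickl, R. 2007. "Donsker-Type Theorems for Nonparametric Maximum Likelihood Estimators." *Probability Theory and Related Fields* 138: 411–49.

Nickl, R., and B. M. Pötscher. 2010. "Efficient Simulation-Based Minimum Distance Estimation and Indirect Inference." *Mathematical Methods of Statistics* 19 (4): 327–64.

Pollard, D. 2002. *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

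Shen, X., K. Chen, and T. Zhang. 2022. "Asymptotic Statistical Analysis of $f$-Divergence GAN." arXiv:2209.06853.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

Zhang, P., Q. Liu, D. Zhou, T. Xu, and X. He. 2018. "On the Discrimination-Generalization Tradeoff in GANs." *International Conference on Learning Representations*.

## APPENDIX

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_0)$, and $\|\cdot\|_\infty$ for the supremum over $\mathcal X$. Constants $c,C>0$ may change from line to line. Bounds are for large $n$, and suprema over $\theta$ are taken to be measurable.

In Sections A–C, $\mathcal F$ is uniformly analytic, convex, and symmetric, with closed span $H$. Put

$$\ell=(\log n)^{d+1},\qquad\theta_h=\theta_0+h/\sqrt n,\qquad\sigma_n^2=1+n/m,$$

$$\nu_n=\sqrt n(\mathbb P_n-\mathbb P_m^{\theta_0}),\qquad u_h=2\sqrt n\big(\sqrt{p_{\theta_h}/p_0}-1\big).$$

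By Assumption 1, uniformly over $|h|,|h'|\le\ell^2$,

$$\|u_h-u_{h'}\|\le C|h-h'|,\qquad\|u_h-h^Ts\|\le o(1)|h|.\tag{A1}$$

A *bridge* is a process $w(g)=\sigma_nW(g-P_0g)$, where $W$ is isonormal on $L^2(P_0)$. Identify each $u\in L^2(P_0)$ with the functional $\langle u,\cdot\rangle$. For a linear functional $x$ and a class $\mathcal K$, define

$$V_{\mathcal K}(x)=\sup_{g\in\mathcal K}\{2x(g)-\|g\|^2\},\qquad\|x\|_{\mathcal K}=\sup_{g\in\mathcal K}|x(g)|.$$

If $x\in L^2(P_0)$, then $V_{\mathcal K}(x)=\|x\|^2-\operatorname{dist}(x,\mathcal K)^2$.

### A. Analytic Classes

Truncated Chebyshev series approximate a uniformly analytic class within $\epsilon<1/2$, uniformly on $[-1,1]^d$, from a polynomial space of dimension at most $C\log^d(1/\epsilon)$. The metric entropy of the class is therefore at most $C\log^{d+1}(1/\epsilon)$. The same holds for its absolutely convex hull.

By Dudley's theorem, a bridge has a version that is uniformly continuous on such a class and linear on its span. Moreover,

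$$E\sup\{|w(f)|:f\in\mathcal F,\ \|f\|\le\delta\}\le C\sqrt\delta,\qquad\delta>0.\tag{A2}$$

LEMMA 1: *Let $\mathcal A$ be uniformly analytic, and let $\mathcal H\subset n\mathcal A$ be nonrandom.*

*(i) There are $g_1,\dots,g_N\in\mathcal H$, with $N\le C(\log n)^d$, such that each $g\in\mathcal H$ satisfies $\|g-\sum_jc_jg_j\|_\infty\le n^{-2}$ for some $|c_j|\le2$.*

*(ii) Let $\Theta'\subset\Theta$ and $\iota\in\{0,1\}$. Suppose that $\|g\|_\infty\le b$ and $E[g(X^\theta)-\iota g(X^{\theta_0})]^2\le v^2$ on $\mathcal H\times\Theta'$. Then*

$$\sup_{\mathcal H\times\Theta'}\big|(\mathbb P_m^\theta-P_\theta)g-\iota(\mathbb P_m^{\theta_0}-P_0)g\big|=O_p\Big(\frac{\ell v}{\sqrt m}+\frac{\ell b}m+\frac1n\Big).$$

*The case $\Theta'=\{\theta_0\}$, $\iota=0$ also applies to $\mathbb P_n-P_0$, with $n$ in place of $m$.*

PROOF: (i) This is Auerbach's determinant argument. Attach to each $g$ a polynomial within $n^{-3}$ of it, from a space of dimension $O((\log n)^d)$. Among these polynomials, choose a basis of their span whose absolute determinant is at least half the supremum. By Cramer's rule, all coefficients in this basis are at most 2 in absolute value. Returning to the original functions costs at most $(2N+1)n^{-3}$.

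(ii) Take an $n^{-4/\kappa}$-net of $\Theta'$ of size polynomial in $n$. Each $g_j$ is $Cn$-Lipschitz. By Assumption 3, the oscillation of $g_j(G(\cdot,Z))$ on a cell of the net has mean $O(n^{-3})$, and it is at most $2b$.

Apply Bernstein's inequality to the values at the net points and to these oscillations. A union bound shows that the supremum over $j\le N$ and $\theta\in\Theta'$ is

$$O_p\big(v\sqrt{(\log n)/m}+b(\log n)/m+n^{-3}\big).$$

By (i), it remains to multiply by $2N$ and add $4n^{-2}$. ∎

LEMMA 2: *There is $\gamma\in(0,1/2)$ such that every $f\in\mathcal F$ with $\|f\|\le\ell^3/\sqrt n$ has $\|f\|_\infty\le n^{-\gamma}$. Its gradient along $A_j$ has norm at most $n^{-\gamma}$ on $A_j\cap\mathcal X$.*

PROOF: The claim is immediate when $A_j$ is a point. Otherwise, use Vessella's inequality (Apraiz et al. 2014, Theorem 4). Suppose that $f$ is real-analytic on a ball of radius 2, with $|\partial^\alpha f|\le M|\alpha|!\varrho^{-|\alpha|}$ there, and that $E$ has positive measure in the concentric unit ball. Then on that unit ball

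$$|f|\le CM^{1-\vartheta}\Big(\int_E|f|\Big)^{\vartheta},$$

where $C,\vartheta>0$ depend only on $\varrho$, $|E|$, and the dimension.

Apply this within $A_j$, centered at its point nearest the origin. Cauchy's estimates give the derivative bounds. Assumption 2 gives a set $E$ on which $P_0$ dominates a positive multiple of Lebesgue measure. Hence $|f|\le C\|f\|^\vartheta$ on a ball containing $A_j\cap\mathcal X$. Second derivatives are bounded, so interpolation bounds the gradient by $C\|f\|^{\vartheta/2}$. ∎

### B. Gaussian Approximation

The next lemma does not require $\mathcal F_n$ to be convex or close to $\mathcal F$.

LEMMA 3: *Let Assumptions 1–3 hold and let $0\in\mathcal F_n\subset\mathcal F$. On an enlarged probability space there are bridges $w=w_n$ such that*

$$\sup_{|h|\le\ell^2}\big|4nM_n(\theta_h)-V_{a_n\mathcal F_n}(w-u_h)\big|=o_p(1).$$

*Also, $w(v)-\nu_n(v)=o_p(1)$ for every fixed $v\in H$, and $nM_n(\theta_0)=o_p(\ell^2)$.*

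PROOF: Let $\mathcal G=\{g\in\sqrt n\mathcal F:\|g\|\le\ell^3\}$ and $b=n^{1/2-\gamma}$. By Lemma 2, $\|g\|_\infty\le b$ on $\mathcal G$. Estimates below are uniform over $g\in\mathcal G$ and $|h|\le\ell^2$. Since $\log(2\Lambda(t))=t/2-\log\cosh(t/2)$,

$$4nM_n(\theta,g/\sqrt n)=2\sqrt n(\mathbb P_n-\mathbb P_m^\theta)g-4n(\mathbb P_n+\mathbb P_m^\theta)\log\cosh\frac g{2\sqrt n}.\tag{A3}$$

*Quadratic term.* The triangle inequality in $L^2(\mu)$ gives

$$\big|(P_{\theta_h}g^2)^{1/2}-\|g\|\big|\le Cb\ell^2/\sqrt n=Cn^{-\gamma}\ell^2 .$$

Apply Lemma 1(ii) to $\{g^2:g\in\mathcal G\}$, with bound $b^2$ and $v=Cb\ell^3$. Both $\mathbb P_ng^2$ and $\mathbb P_m^{\theta_h}g^2$ then equal $\|g\|^2+o_p(1)$. Also,

$$4n\log\cosh\frac g{2\sqrt n}=\frac{g^2}2\{1+O(n^{-2\gamma})\}.$$

The term subtracted in (A3) is therefore $\|g\|^2+o_p(1)$.

*Linear term.* The deterministic part is

$$\sqrt n(P_{\theta_h}-P_0)g=\langle u_h,g\rangle+\sqrt n\int g(\sqrt{p_{\theta_h}}-\sqrt{p_0})^2d\mu=\langle u_h,g\rangle+O(n^{-\gamma}\ell^4).$$

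For the random part, use Lemma 1(ii) with $\iota=1$. Under Assumption 3(b), take $v=C\ell^3$. Under 3(a), the path $t\mapsto G(\theta_{th},Z)$ is Lipschitz. At almost every time at which it lies in $A_j$, its velocity is parallel to $A_j$. Lemma 2 therefore permits $v=Cn^{-\gamma}\ell^2$. In both cases the bound in Lemma 1(ii) is $o_p(n^{-1/2})$. Thus

$$4nM_n(\theta_h,g/\sqrt n)=2\nu_n(g)-2\langle u_h,g\rangle-\|g\|^2+o_p(1).\tag{A4}$$

*Coupling.* Yurinskii's theorem (Pollard 2002, Chapter 10, Theorem 10) concerns independent centered vectors $\xi_i\in\mathbb R^N$ with $\beta=\sum_iE|\xi_i|^3<\infty$. For each $\delta>0$ it gives a centered Gaussian vector $\xi^*$, with the covariance of their sum, such that

$$\Pr\Big(\Big|\sum_i\xi_i-\xi^*\Big|>3\delta\Big)\le Cq\big(1+|\log q|/N\big),\qquad q=\beta N/\delta^3 .$$

Take $g_1,\dots,g_N$ from Lemma 1(i) for $\mathcal G$, and apply the theorem to $(\nu_n(g_j))_{j\le N}$. Here $\beta\le CN^{3/2}b\ell^6/\sqrt n$, so $\delta=n^{-\gamma/4}$ gives $q\to0$. Extend $\xi^*$ to a bridge with $w(g_j)=\xi_j^*$.

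On combinations $\sum_jc_jg_j$ with $|c_j|\le2$, the two processes differ by $O_p(N\delta)=o_p(1)$. The residuals in Lemma 1(i) belong to $(2N+1)\sqrt n\mathcal F$ and are bounded by $n^{-2}$. They are negligible for $\nu_n$ directly, and for $w$ by (A2). Hence $\|\nu_n-w\|_{\mathcal G}=o_p(1)$.

Every fixed member of the span of $\mathcal F$ eventually lies in $\mathcal G$. Both $\nu_n(v)$ and $w(v)$ have second moment at most $\sigma_n^2\|v\|^2$. By approximation, $w(v)-\nu_n(v)=o_p(1)$ for all $v\in H$.

*Removing the localization.* Lemma 1(i) and Markov's inequality give $\|\nu_n\|_{\mathcal G}=O_p(N\ell^3)$. Also $|\langle u_h,g\rangle|\le C\ell^5$. With probability tending to one, both (A3) at $\theta_h$ and $2(w-u_h)(g)-\|g\|^2$ are therefore negative whenever $g\in\mathcal G$ and $\|g\|=\ell^3$.

Both functions are concave in $g$ and vanish at zero, so they are negative on $\sqrt n\mathcal F\setminus\mathcal G$. Since $0\in a_n\mathcal F_n\subset\sqrt n\mathcal F$, both suprema can be restricted to $a_n\mathcal F_n\cap\mathcal G$. This proves the first claim.

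Finally, apply Lemma 1(i) to $\{g\in\sqrt n\mathcal F:\|g\|\le1\}$ and rescale. This gives $|\nu_n(g)|\le O_p((\log n)^d)(1+\|g\|)$ uniformly on $\sqrt n\mathcal F$. By (A4), $nM_n(\theta_0)=O_p((\log n)^{2d})=o_p(\ell^2)$. ∎

### C. Proof of Proposition 1

Define $\Gamma(u)=V_{a_n\mathcal F}(w-u)-V_{a_n\mathcal F}(w)$. Part (i) below perturbs an optimizer inside a convex class, in the spirit of Nickl (2007). Part (ii) replaces an approximation rate for the score.

LEMMA 4: *(i) There is $\zeta_n=o_p(1)$ such that, for all $0\le t\le a_n$ and $u\in t\mathcal F$,*

$$\big|\Gamma(u)+2w(u)-\|u\|^2\big|\le t\zeta_n .$$

*(ii) For $u,u'\in L^2(P_0)$,*

$$|E[\Gamma(u)-\Gamma(u')]|\le2\max(\|u\|,\|u'\|)\,\|u-u'\|,$$

*and the centered version of $\Gamma(u)-\Gamma(u')$ is sub-Gaussian with parameter $2\sigma_n\|u-u'\|$.*

PROOF: (i) Write $a=a_n$ and $\phi(r)=V_{r\mathcal F}(w)$. Completing the square gives

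$$\Gamma(u)+2w(u)-\|u\|^2=V_{a\mathcal F+u}(w)-\phi(a).$$

Convexity and symmetry give $(a-t)\mathcal F\subset a\mathcal F+u\subset(a+t)\mathcal F$. The ratio

$$\phi(r)/r=\sup_{f\in\mathcal F}\{2w(f)-r\|f\|^2\}$$

is nonincreasing in $r$. So $V_{a\mathcal F+u}(w)$ lies between $(1-t/a)\phi(a)$ and $(1+t/a)\phi(a)$. Take $\zeta_n=\phi(a)/a$. For every $\delta>0$,

$$0\le\zeta_n\le2\sup_{f\in\mathcal F,\,\|f\|\le\delta}|w(f)|+\big(2\|w\|_{\mathcal F}-a\delta^2\big)_+ .$$

Hence $\zeta_n=o_p(1)$ by (A2).

(ii) Suppose first that $\mathcal F$ is a symmetric polytope. Work in a finite-dimensional space containing $\mathcal F$, $1$, $u$, and $u'$. There $w$ is $\sigma_n$ times an orthogonal projection of a standard normal vector.

The function $V=V_{a\mathcal F}$ is even. Its gradient is twice the metric projection on $a\mathcal F$, and is therefore 2-Lipschitz. Thus $x\mapsto V(x-u)-V(x-u')$ is $2\|u-u'\|$-Lipschitz, and Gaussian concentration applies.

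The function $u\mapsto EV(w-u)$ is also even, with 2-Lipschitz gradient. Its gradient vanishes at zero, and so has norm at most $2\|u\|$ at $u$. This bounds the mean.

In general, take increasing symmetric polytopes whose union is dense in $\mathcal F$. The suprema converge almost surely and in $L^1$, by sample continuity and (A2). Both bounds pass to the limit. ∎

Now put $\hat h=\sqrt n(\hat\theta-\theta_0)$.

*Step 1: a first rate.* Since $J$ is nonsingular, $t\mapsto\|t^Ts\|_{\mathcal F}$ is a norm on $\mathbb R^p$. Differentiability in quadratic mean gives, uniformly on $\mathcal F$,

$$(P_\theta-P_0)f=\langle(\theta-\theta_0)^Ts,f\rangle+o(|\theta-\theta_0|).$$

The function $\theta\mapsto\|P_\theta-P_0\|_{\mathcal F}$ is continuous by Assumption 3 and positive away from $\theta_0$. By compactness and Assumption 1, for all $\theta\in\Theta$,

$$\|P_\theta-P_0\|_{\mathcal F}\ge c|\theta-\theta_0|,\qquad\int|p_\theta-p_0|\,d\mu\le C|\theta-\theta_0|.$$

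If $f\in\mathcal F$, then $f/a_n\in\mathcal F$. So $f$ is at uniform distance at most $a_n\eta_n=o(1)$ from $a_n\mathcal F_n$. For each $\theta$ there is therefore $g\in a_n\mathcal F_n$ with $\|g\|_\infty\le C$ and $(P_0-P_\theta)g\ge c|\theta-\theta_0|$.

Insert this $g$ in (A3), and use $\log\cosh x\le x^2/2$ and Lemma 1(ii) with constant $b$ and $v$. Uniformly on $\Theta$,

$$4nM_n(\theta)\ge c\sqrt n|\theta-\theta_0|-O_p(\ell).$$

Since $nM_n(\theta_0)=o_p(\ell^2)$, it follows that $\hat h=o_p(\ell^2)$.

*Step 2: replacing $\mathcal F_n$ by $\mathcal F$.* Half the difference of two members of $\mathcal F$ is in $\mathcal F$. By (A1) and (A2),

$$0\le V_{a_n\mathcal F}(w-u_h)-V_{a_n\mathcal F_n}(w-u_h)\le O_p(a_n\sqrt{\eta_n})+Ca_n\eta_n|h|+Ca_n^2\eta_n .$$

By Lemma 3, uniformly over $|h|\le\ell^2$,

$$4n\{M_n(\theta_h)-M_n(\theta_0)\}=\Gamma(u_h)+o_p(1+|h|).\tag{A5}$$

Restrict the first supremum in $\Gamma(u_h)$ to $\sqrt{a_n}\mathcal F$, and bound the second by $2a_n\|w\|_{\mathcal F}$. With (A1), this gives

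$$\Gamma(u_h)\ge c\sqrt{a_n}|h|-O_p(a_n).$$

So $\hat h=O_p(\sqrt{a_n})$. With probability tending to one, $|\hat h|\le r_n=\min(\ell^2,a_n^{2/3})$.

*Step 3: quadratic expansion.* Fix $\epsilon\in(0,1)$. Choose $s_\epsilon$ with coordinates in the span of $\mathcal F$ and $P_0|s_\epsilon-\tilde s|^2\le\epsilon^2$. Let $\Pi$ be the orthogonal projection on $H$. Then $\Gamma(u_h)=\Gamma(\Pi u_h)$, and (A1) gives $\|\Pi u_h-h^Ts_\epsilon\|\le2\epsilon|h|$.

Let $Y(h)=\Gamma(\Pi u_h)-\Gamma(h^Ts_\epsilon)$. By Lemma 4(ii), $|EY(h)|\le C\epsilon|h|^2$. The process $Y-EY$ vanishes at zero. On a ball $|h|\le r\le r_n$, its increments are sub-Gaussian with parameter $C\min(|h-h'|,\epsilon r)$; the two bounds come from the two ways of pairing the four terms of $Y(h)-Y(h')$. Dudley's inequality gives

$$E\sup_{|h|\le r}|Y(h)-EY(h)|\le C\int_0^{\epsilon r}\sqrt{\log(3r/x)}\,dx\le Cr\sqrt\epsilon .$$

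Summing over dyadic shells,

$$E\sup_{|h|\le r_n}\frac{|Y(h)|}{1+|h|^2}\le C\sqrt\epsilon,$$

where $C$ does not depend on $\epsilon$.

Next, $h^Ts_\epsilon\in C_\epsilon|h|\mathcal F$ for some constant $C_\epsilon$, and $r_n=o(a_n)$. Lemma 4(i) gives

$$\Gamma(h^Ts_\epsilon)=-2h^Tw(s_\epsilon)+\|h^Ts_\epsilon\|^2+o_p(|h|).$$

Replacing $s_\epsilon$ by $\tilde s$ on the right costs at most $1+|h|^2$ times a variable of mean at most $C\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$. By (A5) and Lemma 3, uniformly over $|h|\le r_n$,

$$4n\{M_n(\theta_h)-M_n(\theta_0)\}=-2h^T\nu_n(\tilde s)+h^TJh+o_p(1+|h|^2).\tag{A6}$$

*Step 4: conclusion.* Comparing $\hat h$ with $0$ in (A6) gives $\hat h=O_p(1)$. Comparing it with $J^{-1}\nu_n(\tilde s)$ gives $\hat h=J^{-1}\nu_n(\tilde s)+o_p(1)$. Since $1\in H$, the projection $\tilde s$ has mean zero, so $\nu_n(\tilde s)\xrightarrow{d}N(0,(1+\tau)J)$. Substitution in (A6) yields (3). ∎

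### D. Proof of Proposition 2

Apply Proposition 1 with $\mathcal F=\mathcal N_\infty$. This class is symmetric and contains nonzero constants. It is convex because two networks can be placed side by side and their output weights mixed.

*Analyticity.* If $|\mathrm{Im}\,z|\le\pi/4$, then $|\tanh z|\le1$ and $|\mathrm{Im}\tanh z|\le\tan|\mathrm{Im}\,z|\le2|\mathrm{Im}\,z|$. By induction over layers, $\mathcal N_\infty$ is uniformly analytic with $\rho=(\pi/4)\max(1,2B)^{-L}$.

*Density.* Networks with one unit per layer include $\varphi(b+\lambda^Tx)$ for all small $(b,\lambda)$, where $\varphi$ is bounded, analytic, and nonconstant on $\mathbb R$. Differentiating in $\lambda$ at zero puts $x^\alpha\varphi^{(|\alpha|)}(b)$ in the uniform closure of the span. As $\varphi$ is not a polynomial, the coefficient is nonzero for some small $b$.

The span is therefore dense in the continuous functions on the closed unit ball. So $\tilde s=s$, $J=I$, and $\mathcal N_\infty$ separates probability measures.

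*Width.* The outputs of all hidden units are within $\epsilon$ of a polynomial space of dimension $N\le C\log^d(1/\epsilon)$. Apply Carathéodory's theorem in that space. Any weighted sum of hidden outputs with $\ell_1$ norm at most $B$ is then within $2B\epsilon$ of one with at most $N+1$ terms and no larger norm.

Prune in this way from the output backward. At most $(N+1)^L$ units remain in each layer. The total error is at most $C\epsilon$, because tanh is 1-Lipschitz. Hence

$$\eta_n\le C\exp\big(-ck_n^{1/(dL)}\big),$$

which is $o(a_n^{-2})$ when $C_0$ is large enough. In case 3, $nR_n^2=\min(n,k_n)$, so the scale is admissible and the width condition holds. ∎

### E. Proof of Proposition 3

Identify the weights of a hidden unit with a real affine function $\omega$, and write $|\omega|_1$ for the $\ell_1$ norm of its coefficients. As $a\uparrow\infty$, the sets $a\mathcal N_k$ increase to the cone

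$$\mathcal C=\Big\{c_0+\sum_{j=1}^kc_j\tanh\omega_j:\ c\in\mathbb R^{k+1},\ |\omega_j|_1\le B\Big\}.$$

Cones of this kind also govern likelihood ratios in unidentified networks (Fukumizu 2003). Put $S=\{g\in\mathcal C:\|g\|=1\}$ and $V=V_{\mathcal C}$.

By the assumption on $P_0$, an analytic function on the unit ball that vanishes $P_0$-almost everywhere vanishes identically. The next lemma is a Bernstein-type inequality. The use of Noetherian ideals for such inequalities appears in Françoise and Yomdin (1997).

LEMMA 5: *Let $U\subset\mathbb C^d$ be a bounded convex open set containing the real unit ball. Let $K$ be a compact subset of a Euclidean space, and let $(\lambda,z)\mapsto\phi_\lambda(z)$ be holomorphic near $K\times\overline U$. Then $\|\phi_\lambda\|_{L^2(U)}\le C\|\phi_\lambda\|$ for all $\lambda\in K$.*

PROOF: Let $\mathcal E$ be the Hilbert space of square-integrable holomorphic functions on $U$. If the claim fails, there are $\lambda_r\to\lambda_*$ such that $\chi_r=\phi_{\lambda_r}/\|\phi_{\lambda_r}\|_{\mathcal E}$ tends to zero in $L^2(P_0)$. Weak convergence in $\mathcal E$ implies pointwise convergence, so every weak limit point vanishes $P_0$-almost everywhere. Hence $\chi_r\to0$ weakly.

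The ring of holomorphic germs at $\lambda_*$ is Noetherian. The ideal generated by the germs $\lambda\mapsto\langle\phi_\lambda,e\rangle_{\mathcal E}$, $e\in\mathcal E$, is therefore generated by those of finitely many $e_1,\dots,e_q$.

Put $t_r=1/r+\sum_j|\langle\chi_r,e_j\rangle_{\mathcal E}|$, so that $t_r\to0$. For each $e$, membership in the ideal shows that $\langle\chi_r,e\rangle_{\mathcal E}/t_r$ is bounded. By the uniform boundedness principle, $\|\chi_r/t_r\|_{\mathcal E}=1/t_r$ is bounded, a contradiction. ∎

Apply Lemma 5 to the members of $\mathcal C$ with $|c|_1=1$, on a thin complex box with $|\mathrm{Re}\,z_j|<5$. By homogeneity and the mean value property, $S$ is uniformly analytic. Bridges are therefore bounded and uniformly continuous on $S$.

Call $\omega_1,\dots,\omega_q$ *separated* if they are nonconstant, pairwise nonproportional, and satisfy $B/3<|\omega_j|_1<B$. Let $T(\omega_1,\dots,\omega_q)$ be the space of functions

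$$\alpha_0+\sum_{j=1}^q\big(\alpha_j\tanh\omega_j+\beta_j\operatorname{sech}^2\omega_j\big),\tag{A7}$$

with $\alpha_j$ real and $\beta_j$ real affine. Part (i) below is essentially due to Fukumizu (1996).

LEMMA 6: *(i) For separated weights, (A7) vanishes only if all $\alpha_j$ and $\beta_j$ vanish.*

*(ii) Let $g_0=\sum_{j=1}^kc_j\tanh\omega_j$, with separated weights and all $c_j\ne0$. Let $T=T(\omega_1,\dots,\omega_k)$. For each $u\in L^2(P_0)$, as $\epsilon\downarrow0$,*

$$\operatorname{dist}(g_0+\epsilon u,\mathcal C)=\epsilon\operatorname{dist}(u,T)+o(\epsilon).$$

PROOF: Let $E_j=\{z\in\mathbb C^d:\omega_j(z)=\mathrm i\pi/2\}$. Suppose that $\omega$ is real affine and $\cosh\omega$ vanishes on $E_j$. Then $\omega$ equals $\mathrm i\pi l/2$ on $E_j$ for some odd integer $l$, so

$$\omega-\mathrm i\pi l/2=\lambda(\omega_j-\mathrm i\pi/2)$$

for some scalar $\lambda$. The slopes show that $\lambda$ is real, and the constant terms show that $\lambda=l$. Thus *$\omega$ is an odd multiple of $\omega_j$*.

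(i) It follows that, on a dense subset of $E_j$, only the $j$th term of (A7) can be singular. Absence of a double pole forces $\beta_j=0$ on $E_j$, so $\beta_j=\lambda(\omega_j-\mathrm i\pi/2)$. Since $\beta_j$ is real, $\lambda=0$. Absence of a simple pole then forces $\alpha_j=0$. Finally $\alpha_0=0$.

(ii) Let $g_r\in\mathcal C$ converge to $g_0$ in $L^2(P_0)$. Along a subsequence, its hidden weights $\omega_{rj}$ converge to some $\omega_j^*$. Put $D_r=\prod_j\cosh\omega_{rj}$ and $D^*=\prod_j\cosh\omega_j^*$.

The functions $D_rg_r$ are entire and bounded in $L^2(P_0)$. They are holomorphic in the hidden weights and linear in the output weights. By Lemma 5 and homogeneity, they are locally bounded on $\mathbb C^d$. By Montel's theorem, $D^*g_0$ extends to an entire function.

Since $g_0$ has poles on a dense subset of $E_j$, the function $D^*$ vanishes on $E_j$, and so does one of its factors. Some $\omega_{j'}^*$ is thus an odd multiple of $\omega_j$. Because $|\omega_j|_1>B/3$, that multiple is $\pm1$. Distinct $j$ require distinct $j'$. After relabeling and sign changes, $\omega_{rj}\to\omega_j$ for all $j$. By (i), the output weights converge as well.

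Again by (i), the map from weights to $L^2(P_0)$ has an injective differential at the limit, with range $T$. The preceding argument applies to every subsequence, so

$$\operatorname{dist}(g-g_0,T)=o(\|g-g_0\|)\quad\text{as }g\to g_0\text{ in }\mathcal C.$$

Conversely, since $|\omega_j|_1<B$, each element of $T$ is the velocity of a curve in $\mathcal C$ through $g_0$. These two facts give the claim. ∎

LEMMA 7: *There are $t\in\mathbb R^p$ and $v_0\in L^2(P_0)$, orthogonal to $1$ and to $s$, such that $V(v_0-t^Ts)<V(v_0)$.*

PROOF: Let $\mathcal S$ be the span of the coordinates of $s$, and let $Q$ be the orthogonal projection on $\mathcal S^\perp$. The cone $\mathcal C$ is invariant under adding constants, so $V(v)=V(v-P_0v)+(P_0v)^2$. If the lemma fails, then

$$V(Qv)\le V(v)\quad\text{for all }v\in L^2(P_0).\tag{A8}$$

The map $\psi(\omega)=P_0(s\tanh\omega)\in\mathbb R^p$ is real-analytic. By the density shown in Section D, $t^T\psi$ is not identically zero for any $t\ne0$. Avoiding finitely many null sets at each stage, choose separated $\omega_1,\dots,\omega_{2k}$ such that any $p$ of the vectors $\psi(\omega_j)$ are linearly independent.

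Because $k>p$, the solution space of $\sum_{j\le k}c_j\psi(\omega_j)=0$ lies in no coordinate hyperplane. It therefore contains a vector with all $c_j\ne0$. The function $g_0=\sum_{j\le k}c_j\tanh\omega_j$ satisfies $Qg_0=g_0$.

Let $\Pi_T$ be the orthogonal projection on $T=T(\omega_1,\dots,\omega_k)$. Lemma 6(ii) gives

$$V(g_0+\epsilon u)=\|g_0\|^2+2\epsilon\langle g_0,u\rangle+\epsilon^2\|\Pi_Tu\|^2+o(\epsilon^2).$$

Since $\langle g_0,Qu\rangle=\langle g_0,u\rangle$, inequality (A8) yields $\|\Pi_TQu\|\le\|\Pi_Tu\|$ for all $u$. So $Q$ maps $T^\perp$ into itself. Being self-adjoint, it also maps $T$ into itself.

Hence $T$ contains its own projection on $\mathcal S$. That projection is all of $\mathcal S$, because $\psi(\omega_1),\dots,\psi(\omega_k)$ span $\mathbb R^p$. Thus $\mathcal S\subset T(\omega_1,\dots,\omega_k)$.

The same argument gives $\mathcal S\subset T(\omega_{k+1},\dots,\omega_{2k})$. By Lemma 6(i), these two spaces share only the constants. This contradicts $P_0s=0$ and the nonsingularity of $I$. ∎

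To finish, apply Lemma 3 with $\mathcal F=\mathcal N_\infty$ and $\mathcal F_n=\mathcal N_k$. Put $w_*=\sqrt{1+\tau}\,w/\sigma_n$. Its law does not depend on $n$, and $\|w-w_*\|_S=o_p(1)$.

If $\|x\|_S\le r$, the supremum defining $V_{a\mathcal N_k}(x)$ can be restricted to $\|g\|\le2r$. These functionals are therefore locally Lipschitz in $\|\cdot\|_S$, uniformly in $a$, and they increase to $V$ as $a\uparrow\infty$. With (A1), this gives

$$4nM_n(\theta_h)=V(w_*-h^Ts)+o_p(1)\tag{A9}$$

uniformly on compact sets of $h$.

Let $\Delta=I^{-1}w_*(s)$, which equals $\Delta_n+o_p(1)$ by Lemma 3. The process $w^\perp=w_*-\Delta^Ts$ is a centered Gaussian element of the separable space of uniformly continuous functions on $S$. It is a multiple of the isonormal process on $\{1,s\}^\perp$. So $v_0$ belongs to its Cameron–Martin space, and hence to its support.

By Lemma 7 and continuity of $V$, there are $\epsilon,\delta>0$ such that the event

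$$V(w^\perp-t^Ts)+\delta<\inf_{|e|\le2\epsilon}V(w^\perp-e^Ts)$$

has a positive probability $\pi_0$ that does not depend on $n$. Since $\Delta$ is tight, (A9) shows that on this event, outside a set of vanishing probability,

$$M_n(\theta_{\Delta+t})+\frac{\delta}{8n}<\inf_{|h-\Delta_n|\le\epsilon}M_n(\theta_h).$$

By (1), $\liminf_n\Pr\big(|\sqrt n(\hat\theta-\theta_0)-\Delta_n|>\epsilon\big)\ge\pi_0>0$. ∎
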